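# The $k$-th Chvátal-Gomory Closure of the Unit Ball Has Limiting Relative Volume $e^{-6k^2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Chvátal-Gomory (CG) closure of an ellipsoid is known to be a polytope that misses every non-integral boundary point. We ask how much of the ellipsoid the closure removes when the dimension $n$ is large. For the unit ball centered at the origin and fixed $k$, the fraction of the volume that survives $k$ rounds tends to $e^{-6k^2}$. For a ball with any center and radius $R=e^{o(n)}$, the fraction is $\exp(-(6+o(1))k^2/R^2)$, provided $k=o(n)$ and $k\le R^2/16$. Both results extend to ellipsoids of bounded eccentricity, with exponent $nk^2/2m$, where $m$ is the mean squared quantization error of an associated lattice. For one round, bounded eccentricity can be replaced by regularity conditions on this lattice. Under these conditions an ellipsoid with the volume of the unit ball keeps a fraction at least $e^{-\pi e}-o(1)$, and random ellipsoids attain this value.

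## 1 Introduction

Chvátal-Gomory (CG) cuts [4, 21] apply to any compact convex set, and the qualitative theory of the resulting closure is well developed. Dey and Vielma [10] proved that the closure of a rational ellipsoid is a rational polytope. Their result was extended to strictly convex bodies [7], to non-rational polytopes [11] and to all compact convex sets [8, 3].

The central step in [10] separates each non-integral boundary point by a cut whose normal is a Diophantine approximation of the normal of the ellipsoid. Since the argument passes to a limit, it does not say how far below the boundary the cuts reach. We study this question through volume, a measure of the strength of relaxations proposed by Lee and Morris [16]. What fraction of an ellipsoid is left after $k$ rounds of CG cuts?

The closest estimates that we know are the following. Poirrier and Yu [19] show that a split cut, and hence a CG cut, removes only points within distance one of the boundary. The closure of a ball of radius $R\ge1$ in $\mathbb R^n$ therefore keeps a fraction at least $(1-1/R)^n$ of the volume. Bárány and Larman [2] study the volume missed by the integer hull of a large ball in fixed dimension. Work in growing dimension has concentrated on the number of rounds needed to reach the integer hull [5, 12, 20, 9]. These results do not decide whether the surviving fraction of a ball of fixed radius tends to zero, to one, or to something in between.

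We show that for the unit ball it tends to $e^{-6}$. More generally, we find the asymptotics of the logarithm of this fraction for ellipsoids of bounded eccentricity and a wide range of $k$, and, when $k=1$, for a class that includes random ellipsoids. We are not aware of an earlier asymptotic formula for the volume of a CG closure in growing dimension. The formula has two notable features. It depends on the ellipsoid only through the second moment of a lattice Voronoi cell, the basic quantity of lattice quantization [6, 23]. Also, the effect of $k$ rounds grows like $k^2$, so later rounds cut deeper than earlier ones.

Section 2 states the results and outlines the proofs. Section 3 collects estimates on lattices. Section 4 constructs deep cuts, and Section 5 shows that in a typical direction there are no deeper ones. Section 6 combines the two bounds, and Section 7 discusses the hypotheses.

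## 2 Background, Main Results and Proof Outline

For a compact convex set $K\subset\mathbb R^n$ with support function $\sigma_K$, let $K^0:=K$ and
$$K^{j+1}:=\{x\in\mathbb R^n:\langle z,x\rangle\le\lfloor\sigma_{K^j}(z)\rfloor\ \ \forall z\in\mathbb Z^n\}.$$
The closure of the empty set is empty. The sets $K^j$ decrease, and all of them contain $K\cap\mathbb Z^n$.

Let $B$ be the Euclidean unit ball and let $T=c+AB$, where $A$ is an invertible real matrix. No rationality is assumed. We study
$$V_k(T):=\operatorname{vol}(T^k)/\operatorname{vol}(T).$$
Let $r_-$ and $r_+$ be the shortest and longest semi-axes of $T$, and let $r:=|\det A|^{1/n}$.

**Definition 1.** *The lattice of $T$ is $\Lambda:=A^{\mathsf T}\mathbb Z^n$, with dual $\Lambda^*=A^{-1}\mathbb Z^n$. Let $d(y):=\operatorname{dist}(y,\Lambda)$, and let $\mu$ be the uniform probability measure on $\mathbb R^n/\Lambda$. We set*
$$m:=\int d^2\,d\mu,\qquad w:=\min_{a\in\Lambda\setminus\{0\}}\|a\|,\qquad \ell:=\max_{\xi\in\Lambda^*\setminus\{0\}}1/\|\xi\|.$$

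Thus $m$ is the mean squared error made by rounding to $\Lambda$. The lattice width of $T$ is $2w$, and $2\ell$ is the largest $t$ such that $T$ contains a segment $[x,x+tz]$ with $z\in\mathbb Z^n\setminus\{0\}$. A ball of radius $R$ has $m=nR^2/12$ and $w=\ell=R$.

All statements below concern a sequence of ellipsoids $T\subset\mathbb R^n$ and integers $k\ge1$, indexed by $n\to\infty$.

**Theorem 1 (Main Theorem).** *Suppose that $r_-\ge1$, $r_+=O(r_-)$, $\log r_+=o(n)$ and $k=o(n)$. Suppose also that either*

*(a) $k\le r_-^2/16$, or*

*(b) $c\in\mathbb Z^n$ and $k$ is fixed.*

*Then*
$$-\log V_k(T)=(1+o(1))\,\frac{nk^2}{2m}.$$
*In particular, if $T$ is a ball of radius $R$, then $-\log V_k(T)=(6+o(1))k^2/R^2$.*

For the first closure we can use hypotheses that are invariant under unimodular transformations.

**Theorem 2.** *Suppose that $r\ge1$, $m=O(nr^2)$, $w\to\infty$ and $\ell\log m=o(\sqrt m)$. Then, for arbitrary centers,*
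$$-\log V_1(T)=(1+o(1))\,\frac n{2m}.$$

**Corollary 1.** *Fix $r\ge1$. Under the hypotheses of Theorem 2, $V_1(T)\ge e^{-\pi e/r^2}-o(1)$. If $\Lambda$ is a Haar-random lattice of determinant $r^n$ and the center is arbitrary, then $V_1(T)\to e^{-\pi e/r^2}$ in probability.*

*Example 1.* The ball of radius $4$ centered at $(1/2,\dots,1/2)$ contains no integer point when $n>64$. Its closure nevertheless keeps a fraction $e^{-3/8}+o(1)$ of its volume, the same as for a ball centered at the origin.

*Example 2.* Let $T$ be a ball of fixed radius $R\ge6$, and let $\tilde T$ be the concentric ball with the volume of $T^1$. Propositions 1 and 3 below show that the symmetric difference of $T^1$ and $\tilde T$ has volume $o(\operatorname{vol}T)$. Yet the volumes of their closures, relative to $T$, tend to $e^{-24/R^2}$ and $e^{-12/R^2}$ respectively. Hence Theorem 1 cannot be obtained by iterating the case $k=1$.

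To outline the proofs, we change coordinates so that $T$ becomes $B$. Put $\bar c:=A^{-1}c$, $K_j:=A^{-1}(T^j-c)$ and $\sigma_j(a):=\sup_{x\in K_j}\langle a,\bar c+x\rangle$. Then $K_0=B$, $\sigma_0(a)=\|a\|+\langle a,\bar c\rangle$ and
$$K_{j+1}=\{x:\langle a,\bar c+x\rangle\le\lfloor\sigma_j(a)\rfloor\ \ \forall a\in\Lambda\}.\tag{1}$$
Write $F(s):=s-\lfloor s\rfloor$, and let $u$ be a unit vector. The first-round cut with normal $a\neq0$ separates $\rho u$ exactly when $\|a\|-\rho\langle a,u\rangle<F(\sigma_0(a))$. With $t=\|a\|$ we have
$$\|a\|-\rho\langle a,u\rangle=(1-\rho)t+\rho\,\frac{\|a-tu\|^2}{2t}.\tag{2}$$
As in [10], a useful normal must be well aligned with $u$ and must give a large fractional part.

For a typical $u$, the best alignment available is $\|a-tu\|^2\approx m$. If each round lowers the right-hand side by almost one, we expect $\rho u$ to be removed in $k$ rounds when $(1-\rho)t+m/(2t)<k$ for some $t$. The best choice is $t=m/k$, which gives the threshold $1-\rho=\delta$, where
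$$\delta:=\frac{k^2}{2m}.$$
The surviving fraction should then be about $(1-\delta)^n$.

Two things must be proved. First, a gain of almost one must be available in every round without spoiling the alignment. Second, a typical point below the threshold must survive all $k$ rounds, including the cuts with short normals, for which the estimate above is not valid.

## 3 Notation and Standard Results on Lattices

Throughout, $n$ is sufficiently large, $u$ is uniform on the unit sphere and $g$ is a standard Gaussian vector. Implied constants may depend on the constants in the hypotheses and on fixed parameters such as $\varepsilon$. The letter $C$ denotes absolute constants, and $\mathbf e(s):=e^{2\pi is}$.

Let $\rho_n:=\operatorname{vol}(B)^{-1/n}\sim\sqrt{n/(2\pi e)}$. Comparing $\Lambda$ with $\mathbb Z^n$, and comparing its Voronoi cell with a ball of the same volume, gives
$$\frac{nr_-^2}{12}\le m\le\frac{nr_+^2}{12},\qquad m\ge\frac n{n+2}\rho_n^2r^2.\tag{3}$$
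In the setting of Theorem 1 put $N:=n$. In the setting of Theorem 2 put $N:=\sqrt m/\ell$ and $k:=1$. In both settings,
$$m=\Theta(nr^2),\qquad \log m=o(n),\qquad k=o(\sqrt m),\qquad \log m+nk^2/m=o(N).\tag{4}$$
For Theorem 1 this holds because (a) and (b) each imply $k^2/r_-^2=o(n)$. For Theorem 2, Minkowski's theorem gives $\ell\ge r/\sqrt n$, so $N=O(n)$, and the rest follows from the hypotheses.

**Lemma 1.** *In both settings, $\mu(|d-\sqrt m|\ge\varepsilon\sqrt m)\le e^{-\Omega(N)}$ for every fixed $\varepsilon>0$.*

*Proof.* Let $\bar d:=\int d\,d\mu$. If $\Phi$ applies the normal distribution function to each coordinate, then $A^{\mathsf T}\Phi(g)$ has law $\mu$ modulo $\Lambda$, and $g\mapsto d(A^{\mathsf T}\Phi(g))$ is $r_+$-Lipschitz. Gaussian concentration [15] gives
$$\mu(|d-\bar d|\ge s)\le2e^{-s^2/(2r_+^2)}.$$
Fourier expansion on the torus gives the Poincaré inequality $\operatorname{Var}_\mu f\le(\ell/2\pi)^2\int\|\nabla f\|^2d\mu$. By the theorem of Gromov and Milman [13, 15], it implies that the $1$-Lipschitz function $d$ satisfies
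$$\mu(|d-\bar d|\ge s)\le Ce^{-s/(C\ell)}.$$
Use the first bound for Theorem 1 and the second for Theorem 2. In each case $\operatorname{Var}_\mu d=o(m)$, so $\bar d\sim\sqrt m$, and the claim follows. ∎

Let $\varphi_s$ be the density of $sg$. The density of $sg$ modulo $\Lambda$, with respect to $\mu$, is $f_s(y):=r^n\sum_{a\in\Lambda}\varphi_s(y+a)$. The next lemma uses standard arguments for Gaussians on lattices [1, 17].

**Lemma 2.** *We have $f_s\le e^{m/(2s^2)}$ for all $s>0$, and $f_s\le2$ if $s^2\ge\ell\sqrt m$.*

*Proof.* Poisson summation gives
$$f_s(y)=\sum_{\xi\in\Lambda^*}e^{-2\pi^2s^2\|\xi\|^2}\mathbf e(\langle\xi,y\rangle)\le f_s(0).$$
Pairing $a$ with $-a$ gives $f_s(y)\ge e^{-\|y\|^2/(2s^2)}f_s(0)$, and by periodicity we may replace $\|y\|$ by $d(y)$. Integrating and applying Jensen's inequality, we get $1\ge e^{-m/(2s^2)}f_s(0)$. This is the first claim. The second follows from
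$$f_s(0)-1\le e^{-\pi^2s^2/\ell^2}f_{s/\sqrt2}(0)\le\exp(m/s^2-\pi^2s^2/\ell^2).\qquad∎$$

We may write $g=\|g\|u$ with $\|g\|$ independent of $u$. The density of $\|g\|$ is bounded below on $[\sqrt n-1,\sqrt n+1]$, so
$$\mathbb P\big(\big|\|g\|-\sqrt n\big|\le\eta\big)\ge\eta/C\qquad(0<\eta\le1).\tag{5}$$
Take $\eta=1/t$ and apply Lemma 2 with $s=t/\sqrt n$. For every $t\ge1$ and every interval $I$ we obtain
$$\mathbb P(d(tu)\in I)\le Ct\,e^{nm/(2t^2)}\,\mu\big(d\in I+[-1,1]\big).\tag{6}$$

## 4 Separation

We prove one separation result for each theorem. In both, $\varepsilon\in(0,1)$ is fixed.

**Proposition 1.** *In the setting of Theorem 1, with probability $1-e^{-\Omega(n)}$ we have $\rho u\notin K_k$ for all $\rho\ge1-(1-\varepsilon)\delta$.*

**Proposition 2.** *In the setting of Theorem 2, with probability $1-o(1)$ we have $\rho u\notin K_1$ for all $\rho\ge1-(1-\varepsilon)\delta$.*

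It suffices to prove these statements with $10\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1/10$.

### 4.1 Proof of Proposition 1

In [10] the fractional part of a right-hand side is adjusted by adding a unit vector to the normal. We need finer adjustments, which the next lemma supplies. Let $\nu:=\min\{1,r/\sqrt n\}$. Then $\nu\ge n^{-1/2}$, and $k=o(\nu n)$ by (4) and the hypothesis $k=o(n)$.

**Lemma 3.** *There is a constant $\gamma>0$ such that the following holds with probability $1-e^{-\Omega(n)}$. For every $p$ with $\|p-(c+Au)\|_1\le\gamma\nu n$, there is $z\in\mathbb Z^n$ with $\|z\|^2=O(1/\nu)$ and $F(\langle z,p\rangle)\in[\varepsilon/2,\varepsilon]$.*

*Proof.* Let $Q:=\lceil2/\varepsilon\rceil$, $G:=\frac1{Q!}\mathbb Z$ and $\psi(p):=\sum_i\operatorname{dist}(p_i,G)$.

The vector $p^\circ:=c+Ag/\sqrt n$ is distributed as the sum of a centered Gaussian with covariance $(r_-^2/n)I$ and an independent vector. Given the latter, its coordinates are independent normal variables with standard deviation $\Omega(\nu)$. Each lies within $6\gamma\nu$ of $G$ with probability at most $12\gamma\nu(Q!+O(1/\nu))=O(\gamma)$. If $\psi(p^\circ)\le3\gamma\nu n$, at least half of the coordinates do so. For small $\gamma$, this has probability at most $2^nO(\gamma)^{n/2}\le e^{-n}$.

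If $|\|g\|-\sqrt n|\le1/r_+$, then $\|p^\circ-(c+Au)\|_1\le1\le\gamma\nu n$. Hence (5) gives
$$\mathbb P\big(\psi(c+Au)\le2\gamma\nu n\big)\le Cr_+e^{-n}=e^{-\Omega(n)}.$$
Outside this event, every $p$ in the statement has $\psi(p)\ge\gamma\nu n$.

By Dirichlet's theorem there are integers $z_i$ with $1\le|z_i|\le Q$ and $\theta_i:=F(z_ip_i)\le\varepsilon/2$. Since $\theta_i\ge\operatorname{dist}(p_i,G)$, the $\lceil1/(\gamma\nu)\rceil$ largest $\theta_i$ sum to at least one. Add them one at a time until the sum reaches $\varepsilon/2$, and replace all unused $z_i$ by zero. The resulting $z$ has the required properties. ∎

We now bound $\sigma_j$ by a quadratic function whose value near $(m/k)u$ drops by almost one in each round. Deriving an inequality from cuts with nearby normals is a familiar device in rank bounds [12]. Here it has to be done with almost no loss.

*Proof of Proposition 1.* Put $t:=m/k$ and $Y:=tu$. By (4), (6) and Lemma 1, we have $d(Y)^2\le(1+\varepsilon)m$ with probability $1-e^{-\Omega(n)}$. Assume this and the conclusion of Lemma 3. With $\beta:=1-2\varepsilon$, define
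$$q_j(a):=\langle a,\bar c+u\rangle+\frac{\|a-Y\|^2}{2t}-j\beta\Big(1-\frac{\varepsilon\|a-Y\|^2}m\Big),\qquad 0\le j\le k.$$
The coefficient $\lambda_j$ of $\|a-Y\|^2$ lies in $(0,k/m]$. We claim that
$$\sigma_j(a)\le q_j(a)\qquad\forall a\in\Lambda.\tag{7}$$
For $j=0$ this holds because $q_0(a)-\langle a,\bar c\rangle=(\|a\|^2+t^2)/(2t)\ge\|a\|$.

Assume (7) for some $j<k$, and let $a\in\Lambda$. If $\varepsilon\|a-Y\|^2\ge m$, then $\sigma_{j+1}(a)\le q_j(a)\le q_{j+1}(a)$. Otherwise let
$$p:=A\nabla q_j(a)=c+Au+2\lambda_jA(a-Y).$$
The last term has $1$-norm at most $2\sqrt n\,r_+(k/m)\sqrt{m/\varepsilon}=O(k)=o(\nu n)$. Take $z$ from Lemma 3 and put $b:=A^{\mathsf T}z\in\Lambda$. For $i\in\mathbb Z$,
$$q_j(a+ib)=L_i+i^2\lambda_j\|b\|^2,\qquad L_i:=q_j(a)+i\langle z,p\rangle,$$
and $\lambda_j\|b\|^2=O(k/(\nu n))=o(1)$, uniformly in $a$ and $j$.

Modulo one, $L_i$ advances in steps of a fixed length between $\varepsilon/2$ and $\varepsilon$. So there are $i_-<0<i_+$ with $|i_\pm|\le\lceil2/\varepsilon\rceil$ and $F(L_{i_\pm})\in[1-2\varepsilon,1-\varepsilon)$. For these two indices, (1) and (7) give
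$$\sigma_{j+1}(a+ib)\le\lfloor q_j(a+ib)\rfloor=\lfloor L_i\rfloor\le L_i-\beta.$$
The vector $a$ is a convex combination of $a+i_-b$ and $a+i_+b$, and $L_i$ is affine in $i$. Therefore $\sigma_{j+1}(a)\le q_j(a)-\beta\le q_{j+1}(a)$, which proves (7).

Finally, let $a$ be a lattice point nearest to $Y$. If $\rho u\in K_k$, then (7) gives
$$(1-\rho)\langle a,u\rangle\ge k\beta\big(1-\varepsilon(1+\varepsilon)\big)-\frac{(1+\varepsilon)k}2\ge\frac{(1-9\varepsilon)k}2.$$
By (4), $\langle a,u\rangle=t+O(\sqrt m)\sim m/k$. Hence $1-\rho>(1-10\varepsilon)\delta$. ∎

### 4.2 Proof of Proposition 2

In the setting of Theorem 2, every nonzero lattice vector may have length at least about $\sqrt m$, so the short corrections $b$ need not exist. Instead, we slide a point along a segment almost parallel to $u$ and round it to $\Lambda$. We show that the resulting right-hand sides are equidistributed modulo one.

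Set
$$\kappa:=\max\{(\ell/\sqrt m)^{1/2},\,n^{-1/10}\},\qquad\alpha:=\kappa\sqrt{n/m},\qquad L:=\frac1{\kappa\alpha^2}.$$
Then $\kappa\to0$, $\alpha\to0$, $L/m\le n^{-7/10}$ and $L\alpha=o(\sqrt m)$.

Choose independently a uniform unit vector $v$, a standard Gaussian $g$, and uniform numbers $\tau\in[1,2]$ and $\zeta\in[0,L]$. Define
$$W:=\kappa\sqrt{\tau m}\,g,\qquad Y:=mv+W,\qquad u:=Y/\|Y\|.$$
By rotational invariance, $u$ is uniform on the sphere.

Let $y+E(y)$ be a lattice point nearest to $y$, with ties broken so that $E$ is measurable and $\Lambda$-periodic. For $s\in[0,L]$ put $a_s:=Y+sv+E(Y+sv)\in\Lambda$. With $\chi(\tau):=(1+\tau\alpha^2)^{-1/2}$, put
$$\Psi(s):=\|Y\|+\langle Y,\bar c\rangle+\tfrac12+\big(\chi(\tau)+\langle v,\bar c\rangle\big)s+\langle E(Y+sv),v+\bar c\rangle.$$
We write $O_P$ and $o_P$ for bounds that hold in probability.

**Lemma 4.** *We have $\|E(Y+\zeta v)\|^2=(1+o_P(1))m$ and $\sigma_0(a_\zeta)=\Psi(\zeta)+o_P(1)$.*

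*Proof.* Write $X:=Y+\zeta v$, $E:=E(X)$ and $s_0:=\kappa\sqrt{\tau m}$. Since $s_0^2\ge\ell\sqrt m$, Lemma 2 shows that, given $v,\tau,\zeta$, the law of $X$ modulo $\Lambda$ is at most $2\mu$. Lemma 1 now gives the first claim. Averaging over $v$ also gives $\mathbb E\langle E,v\rangle^2\le2m/n$.

For a unit vector $\theta$, the inequality $x^2\le e^x+e^{-x}$ implies
$$\langle\theta,y\rangle^2\varphi_{s_0}(y)\le\sqrt e\,s_0^2\big(\varphi_{s_0}(y-s_0\theta)+\varphi_{s_0}(y+s_0\theta)\big).$$
Given $v,\tau,\zeta$, the vector $E$ is constant as $W$ ranges over a coset of $\Lambda$. Sum the inequality over that coset with $\theta=E/\|E\|$, use $f_{s_0}\le2$, and integrate over the cosets. This bounds the conditional mean of $\langle E,W\rangle^2$ by $4\sqrt e\,s_0^2m$. Thus
$$\langle E,v\rangle=O_P(\sqrt{m/n}),\qquad\langle E,W\rangle=O_P(\kappa m).\tag{8}$$

Next, $\langle W,v\rangle=O_P(\kappa\sqrt m)$, and the component of $W$ orthogonal to $v$ has squared length $\tau\alpha^2m^2(1+O_P(n^{-1/2}))$. Let $\omega_s$ be the angle between $Y+sv$ and $v$. Uniformly in $s\in[0,L]$,
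$$\|Y+sv\|=(1+o_P(1))m,\qquad\tan^2\omega_s=\tau\alpha^2\big(1+O_P(n^{-1/2})\big).\tag{9}$$
The derivative of $\|Y+sv\|$ in $s$ is $\cos\omega_s=\chi(\tau)+O_P(\alpha^2n^{-1/2})$. Since $L\alpha^2n^{-1/2}\to0$,
$$\|X\|=\|Y\|+\chi(\tau)\zeta+o_P(1).$$

Let $E_\parallel:=\langle E,X\rangle/\|X\|$. We have $X=(m+\zeta)v+W$ and
$$\frac{m+\zeta}{\|X\|}=\cos\omega_\zeta-\frac{\langle W,v\rangle}{\|X\|}=1+O_P(\alpha^2+\kappa/\sqrt m).$$
So (8) gives $E_\parallel=\langle E,v\rangle+O_P(\kappa)$, and in particular $E_\parallel=o_P(\sqrt m)$. Consequently
$$\|a_\zeta\|-(\|X\|+E_\parallel)=\frac{\|E\|^2-E_\parallel^2}{\|a_\zeta\|+\|X\|+E_\parallel}=\frac12+o_P(1).$$
Adding $\langle a_\zeta,\bar c\rangle$ to the resulting expression for $\|a_\zeta\|$ proves the second claim. ∎

**Lemma 5.** *For every integer $j\ne0$, the average $Z_j:=L^{-1}\int_0^L\mathbf e(j\Psi(s))\,ds$ satisfies $\mathbb E|Z_j|^2\le8\kappa$.*

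*Proof.* Fix $v$. The periodic function $H(y):=\mathbf e(j\langle E(y),v+\bar c\rangle)$ has Fourier coefficients $h_\xi$, $\xi\in\Lambda^*$, with $\sum|h_\xi|^2=1$. They do not depend on $\tau$. For fixed $\tau$, $|Z_j|$ is the modulus at $y=Y$ of the periodic function
$$\frac1L\int_0^L\mathbf e\big(j(\chi(\tau)+\langle v,\bar c\rangle)s\big)H(y+sv)\,ds.$$
Its Fourier coefficients have modulus $|h_\xi\operatorname{sinc}(L\vartheta_\xi(\tau))|$, where
$$\operatorname{sinc}x:=\frac{\sin\pi x}{\pi x},\qquad\vartheta_\xi(\tau):=j\chi(\tau)+j\langle v,\bar c\rangle+\langle\xi,v\rangle.$$
The conditional law of $Y$ modulo $\Lambda$ is at most $2\mu$. Parseval's identity therefore gives
$$\mathbb E\big(|Z_j|^2\mid v\big)\le2\sum_\xi|h_\xi|^2\int_1^2\operatorname{sinc}^2(L\vartheta_\xi(\tau))\,d\tau.$$
Each $\vartheta_\xi$ is monotone with $|\vartheta_\xi'|\ge\alpha^2/4$, and $\int_{\mathbb R}\operatorname{sinc}^2=1$. So each integral is at most $4/(L\alpha^2)=4\kappa$. ∎

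*Proof of Proposition 2.* By the Erdős–Turán inequality [14], the proportion of $s\in[0,L]$ for which $F(\Psi(s))$ lies in a given interval differs from the length of that interval by at most $C(1/J+\sum_{j=1}^J|Z_j|/j)$, for every $J\ge1$. Take $J$ large and fixed. By Lemma 5, with probability $1-o(1)$, a proportion at least $\varepsilon/2$ of the values $s$ have $F(\Psi(s))\in[1-2\varepsilon,1-\varepsilon]$.

By Lemma 4 and Markov's inequality, with probability $1-o(1)$, all but a proportion $\varepsilon/4$ of the values $s$ have $|\sigma_0(a_s)-\Psi(s)|<\varepsilon$ and $\|E(Y+sv)\|^2\le(1+\varepsilon)m$. Choose $s$ with all three properties and let $a:=a_s$. Then $F(\sigma_0(a))>1-3\varepsilon$.

By (9), the distance from $a$ to the line $\mathbb Ru$ is at most
$$\sqrt{(1+\varepsilon)m}+L\sin\omega_0=\sqrt{(1+\varepsilon)m}+o_P(\sqrt m).$$
Also, $\|a-Y\|=o(m)$, so both $\|a\|$ and $\langle a,u\rangle$ equal $(1+o_P(1))m$. It follows that $\|a\|-\langle a,u\rangle\le(1+\varepsilon)/2+o_P(1)$. For all $\rho\ge1-(1-10\varepsilon)/(2m)$ we obtain
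$$\|a\|-\rho\langle a,u\rangle\le\frac{1+\varepsilon}2+\frac{1-10\varepsilon}2+o_P(1).$$
With probability $1-o(1)$ this is less than $F(\sigma_0(a))$, so the cut with normal $a$ separates all these points $\rho u$. ∎

## 5 Survival

We now show that the cuts of Section 4 are asymptotically the deepest possible in a typical direction. Again $\varepsilon\in(0,1)$ is fixed.

**Proposition 3.** *In both settings, with probability $1-o(1/m)$ we have $\rho u\in K_k$ for all $0\le\rho\le1-(1+\varepsilon)\delta$.*

We first deal with long normals. The principle that poor simultaneous approximation slows down CG cuts also underlies the rank bound of Rothvoss and Sanità [20].

**Lemma 6.** *There is a constant $D\ge1$ such that, with probability $1-o(1/m)$, we have $\|a\|-\rho\langle a,u\rangle\ge k$ for all $a\in\Lambda$ with $\|a\|\ge Dk$ and all $0\le\rho\le1-(1+\varepsilon)\delta$.*

*Proof.* The expression is affine in $\rho$ and the claim is clear for $\rho=0$. So we may take $\rho=1-(1+\varepsilon)\delta$, which tends to one.

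Since $m=O(nr^2)$, there is a constant $\beta\in(0,1)$ with
$$\mu(d\le2\beta\sqrt m)\le\operatorname{vol}(2\beta\sqrt m\,B)/r^n\le e^{-n}.$$
Let $t_0:=\beta^2m/(4k)$, which exceeds $\sqrt m$ by (4). We claim that with probability $1-o(1/m)$,
$$d(tu)\ge\beta\sqrt m\quad\forall t\in[\sqrt m,2m],\qquad d(tu)^2\ge\frac m{1+\varepsilon/2}\quad\forall t\in[t_0,2m].\tag{10}$$
As $t\mapsto d(tu)$ is $1$-Lipschitz, it suffices to apply (6) at the integers in these ranges, with the thresholds for $d$ raised by one. The first assertion then fails with probability $O(m^2)e^{n/2}e^{-n}$. By Lemma 1, the second fails with probability $O(m^2)e^{O(nk^2/m)}e^{-\Omega(N)}$. Both are $o(1/m)$ by (4).

Assume (10) and let $t=\|a\|$. By (2),
$$\|a\|-\rho\langle a,u\rangle\ge(1+\varepsilon)\delta t+\rho\,\frac{d(tu)^2}{2t}.$$
There are four cases.

1. If $t\ge2m$, the first term is at least $k^2\ge k$.
2. If $t_0\le t\le2m$, the arithmetic-geometric mean inequality bounds the sum below by $k\sqrt{\rho(1+\varepsilon)/(1+\varepsilon/2)}\ge k$.
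3. If $\sqrt m\le t\le t_0$, the second term is at least $\beta^2m/(4t_0)=k$.
4. If $t<\sqrt m$, choose an integer $i$ with $it\in[\sqrt m,2\sqrt m]$. Then $d(tu)\ge d(itu)/i\ge\beta t/2$, so the second term is at least $\beta^2t/16$.

Thus $D:=16/\beta^2$ works. ∎

For the remaining normals we use the method of protecting points of Chvátal, Cook and Hartmann [5]. Say that $y'$ *protects* $y$ against $a$ if $\langle a,\bar c+y'\rangle\ge\lceil\langle a,\bar c+y\rangle\rceil$. This holds in particular if $\langle a,y'-y\rangle\ge1$. By (1), if $y$ is protected against each nonzero $a\in\Lambda$ by some point of $K_j$, then $y\in K_{j+1}$.

**Lemma 7.** *If $k\le r_-^2/16$, then $\frac12B\subset K_k$.*

*Proof.* We use the original coordinates. Let $p\in c+\frac12AB$, so that $p+2\sqrt k\,B\subset T$. Let $P_j$ be the set of points obtained from $p$ by replacing at most $j$ coordinates with integers at distance at most $2$ from them. Then $P_k\subset T$.

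Let $y\in P_j$ and $z\in\mathbb Z^n$. If $\langle z,y\rangle\in\mathbb Z$, then $y\in P_{j+1}$ protects itself. Otherwise some index $l$ has $z_l\ne0$ and $y_l=p_l\notin\mathbb Z$. Move this coordinate to an integer, in the direction of the sign of $z_l$, by a distance between $1$ and $2$. The new point lies in $P_{j+1}$ and protects $y$. Downward induction gives $P_j\subset T^{k-j}$, and hence $p\in T^k$. ∎

*Proof of Proposition 3.* Assume the conclusion of Lemma 6. Let $x:=\rho u$ and $\Delta(a):=\|a\|-\langle a,x\rangle$. In the setting of Theorem 2 we have $w\ge D$. Then $\Delta(a)\ge1$ for every nonzero $a\in\Lambda$, so $x\in K_1$.

Now consider Theorem 1. Fix a constant $0<\eta\le\min\{1/D,1/128\}$. If $a=A^{\mathsf T}z$ and $\|a\|\le k/\eta$, then $\|z\|_1\le\|z\|^2\le k^2/(\eta r_-)^2=o(n)$. There are $e^{o(n)}$ such vectors, and each satisfies $\mathbb P(\langle a,u\rangle>\eta\|a\|)\le e^{-\Omega(n)}$. After discarding an event of probability $e^{-\Omega(n)}=o(1/m)$, we may assume that
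$$\langle a,x\rangle\le\eta\|a\|\qquad\forall a\in\Lambda\text{ with }\|a\|\le k/\eta.\tag{11}$$
Together with Lemma 6, this gives $\Delta(a)\ge k$ whenever $\|a\|\ge2k$. For such $a$, put $v_a:=(a/\|a\|-x)/\Delta(a)$. Since $\|a/\|a\|-x\|^2\le2\Delta(a)/\|a\|$, we have
$$\langle a,v_a\rangle=1,\qquad v_a\in\tfrac1k(B-x),\qquad\|v_a\|^2\le\frac2{k\|a\|}.\tag{12}$$

For numbers $\eta_j\ge0$ chosen below, define
$$S_j:=\{y\in x+\tfrac jk(B-x):\|y-x\|\le\eta_j\},\qquad0\le j\le k.$$
Then $S_0=\{x\}$ and $S_k\subset K_0$. We show by downward induction that $S_j\subset K_{k-j}$. Let $j<k$, $y\in S_j$ and $a\in\Lambda\setminus\{0\}$. We must find a point of $K_{k-j-1}$ that protects $y$ against $a$.

*Case (a).* Take $\eta_j:=j/(8k)$. If $\|a\|\ge128k$, then by (12) the point $y+v_a$ lies in $S_{j+1}$ and protects $y$. Otherwise (11) gives $\langle a,y\rangle\le\|a\|/4$. The point $y':=a/(2\|a\|)$ lies in $K_k$ by Lemma 7, and $\langle a,y'-y\rangle\ge\|a\|/4\ge r_-/4\ge1$.

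*Case (b).* Take $\eta_0:=\eta$ and $\eta_{j+1}:=\eta_j+2\sqrt{\eta_j}$. Since $k$ is fixed, we may choose $\eta$ so small that $\eta_k\le1/(4k)$. If $\|a\|\ge1/(2\eta_j)$, then $\|a\|\ge2k$, and by (12) the point $y+v_a$ lies in $S_{j+1}$ and protects $y$.

Otherwise (11) gives $\langle a,y\rangle\le(\eta+\eta_j)\|a\|<1$. Write $a=A^{\mathsf T}z$, choose $l$ with $z_l\ne0$, and let $e^l$ be the $l$-th unit vector. Since $r_-\ge1$, the integer point $c+\operatorname{sign}(z_l)e^l$ lies in $T$ and hence in every closure. The corresponding $y'\in K_k$ has $\langle a,y'\rangle\ge1$. As $\langle a,\bar c\rangle=\langle z,c\rangle\in\mathbb Z$, it protects $y$. ∎

## 6 Proof of Main Theorems

*Proof of Theorems 1 and 2.* A uniform point of $B$ has the form $\rho u$, where $\rho$ is independent of $u$ and $\mathbb P(\rho\le s)=s^n$. Put $h:=n\delta=nk^2/(2m)$ and fix $\varepsilon\in(0,1)$. Proposition 3 gives
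$$V_k(T)\ge(1-o(1/m))\big(1-(1+\varepsilon)\delta\big)^n.$$
Since $\delta\to0$ and $1/m=o(h)$, it follows that $-\log V_k(T)\le(1+\varepsilon+o(1))h$.

Let $p$ be the failure probability in Proposition 1 or Proposition 2, as appropriate, and let $h':=(1-\varepsilon)h$. Then
$$V_k(T)\le p+(1-p)e^{-h'}=e^{-h'}\big(1+p(e^{h'}-1)\big),$$
so $-\log V_k(T)\ge h'(1-pe^{h'})$. For Theorem 1 we have $p=e^{-\Omega(n)}$ and $h=o(n)$. For Theorem 2 we have $p=o(1)$ and $h=O(1)$. In both cases $pe^{h'}\to0$. Since $\varepsilon$ was arbitrary, the theorems follow. ∎

*Proof of Corollary 1.* The first claim follows from Theorem 2 and the last inequality in (3).

For the second, Siegel's mean value theorem [22] says that the expected number of nonzero points of a Haar-random lattice in a set equals the volume of the set divided by the determinant. The dual of such a lattice is again Haar-random. Hence $w\ge\rho_nr/2$ and $\ell\le2r/\rho_n$, except with probability at most $2^{1-n}$.

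By [18, Corollary 1.4], the covering density of $\Lambda$ is $O(n^3)$ with probability $1-o(1)$. In that case the covering radius is at most $(1+o(1))\rho_nr$, and (3) gives $m\sim nr^2/(2\pi e)$. Theorem 2 applies to every sequence of ellipsoids satisfying these bounds and gives $V_1(T)\to e^{-\pi e/r^2}$. ∎

## 7 Remarks

Theorem 1 does not extend to $k=n$. Let $T$ be a ball of radius $n$, and let $\|p-c\|^2\le n^2-3n$. Intersect a unit lattice cube containing $p$ with $\{y:\langle y-p,p-c\rangle=0\}$. Each vertex of this section lies on an edge of the cube, and the endpoints $z$ of that edge satisfy $\|z-c\|^2\le\|p-c\|^2+2n+n\le n^2$. So $p$ lies in the integer hull of $T$. Hence $V_k(T)\ge e^{-3/2}-o(1)$ for all $k$, whereas the formula would give $e^{-6}$ at $k=n$.

Some assumption such as (a) or (b) is also necessary. The unit ball centered at $(1/2,\dots,1/2)$ projects onto a ball in $\mathbb R^5$ without integer points. That ball becomes empty after finitely many rounds [4, 21], and the cuts used remain valid in $\mathbb R^n$. Thus $V_k(T)=0$ for some $k$ independent of $n\ge5$.

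The ratio $\pi e/6$ between the exponents for a random ellipsoid and for a ball is the classical gain of optimal high-dimensional quantizers over coordinatewise rounding [6, 23]. Here it measures how much deeper CG cuts go for a generic ellipsoid than for a ball of the same volume.

Finally, the quadratic dependence on $k$ comes from the short corrections of Lemma 3, which random lattices do not have. We leave open the limit of $V_k(T)$ for random ellipsoids when $k\ge2$.
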